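\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\e{\varepsilon}
\def\R{{\bf R}}
\def\C{{\bf C}}
\def\Z{{\bf Z}}
\def\F{{\cal F}}
\def\X{{\cal X}}
\def\Y{{\cal Y}}
\def\K{{\cal K}}
\def\cS{{\cal S}}
\def\Ind{{\mathbb I}}
\def\Re{{\rm Re\,}}
\def\la{\langle}
\def\ra{\rangle}
\title{Predictability of finite-energy processes with unknown spectrum:\\ a Szeg\H o--Krein criterion for pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an arbitrary class of complex deterministic processes of bounded energy that is defined by restrictions on the amplitude spectrum. We ask when one causal predictor, possibly nonlinear, approximates a convolution over the future in $L_2(\R)$, uniformly over the class, with an error that vanishes with the noise level. This is possible if and only if the Szeg\H o--Krein integral of $|X|+|X'|$ diverges uniformly over all \emph{pairs} of spectra $X,X'$ from the class. For kernels with rational transfer functions, the same integral, regularized and taken with the harmonic measures of the poles, gives the minimax error up to a power of the logarithm of the noise level. In particular, let the spectrum vanish on an unknown set of harmonic measure at least $\gamma$, and let the kernel be exponential. Then uniform prediction is possible exactly when $\gamma>1/2$. For every $\gamma>0$, the error at noise level $\delta$ can be made $O(\delta^{\gamma^2})$ outside a set of times of measure $O(\log^6(1/\delta))$ that depends on the process.
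\\ {\bf Key words}: prediction, unknown spectral gaps, ideal low-pass filters, Hardy spaces, matrix spectral factorization, nonlinear causal estimators.
\\ AMS classification: 60G25, 93E10, 42B30, 47A68.
\end{abstract}

\section{Introduction}
This paper determines which restrictions on the amplitude spectrum make a class of finite-energy processes uniformly predictable from a noisy past. For a stationary random process with a known spectral density, predictability is decided by the theorems of Szeg\H o, Kolmogorov and Krein: the logarithmic integral of the density has to diverge (see Ibragimov and Rozanov (1978), Bingham (2012)). Minimax linear predictors for convex classes of spectra were found by Hosoya (1978) and Franke (1985).

Dokuchaev (2008) introduced a pathwise version of the problem, in which an anticausal convolution is approximated by a causal one over a whole class of inputs. He proved that this can be done for band-limited processes, for high-frequency processes, and for their mixtures if an ideal low-pass filter is available. Further sufficient conditions cover sequences, spectra with a deep zero at a given point, and unbounded signals (Dokuchaev (2012, 2017, 2023, 2024)). In these results the predictor is linear, and the frequencies at which the spectrum is small are known in advance. Linear predictors can fail on a class that consists of just one band-limited and one high-frequency process (Dokuchaev (2017), proof of Proposition 1). Nonlinear predictors based on online regression have error bounds that grow with the order of the regression and with the time horizon (Vovk (2001); see Marsden and Hazan (2026) for systems whose spectrum avoids a sector).

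Below we admit all causal predictors, and all classes of bounded energy that are defined by the amplitude spectrum. No convexity, compactness or regularity of the spectra is assumed. We obtain a necessary and sufficient condition for uniform predictability in $L_2$ under small noise. For rational kernels, we also find the minimax error up to a logarithmic factor. The answer is that the only obstruction comes from two processes with the same past. For example, suppose that the spectrum vanishes on an unknown member of a given family of sets. Then prediction is possible if and only if the harmonic measures of the pairwise intersections are bounded away from zero, even if no frequency is common to all the sets.

For the error at a single instant, a reduction to pairs is a standard principle of optimal recovery (Micchelli and Rivlin (1977)). It gives no bound in $L_2(\R)$, because a process can spread its energy over an arbitrarily long time. Our main task is to show that the errors do not accumulate. For this we construct a predictor from the spectral factorization of a matrix function built from the powers of the Fourier transform of the observed past.

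\section{Definitions}
Let $\C^+=\{z:\Re z>0\}$, and let $\Ind$ be the indicator function. A process is a complex valued function $x\in L_2(\R)$, with the norm $\|x\|$ and the Fourier transform $X(i\omega)=(\F x)(i\omega)=\int e^{-i\omega t}x(t)dt$. The harmonic measure of $\lambda\in\C^+$ is the probability measure
\[
m_\lambda(d\omega)=\frac{\Re\lambda}{\pi|\lambda-i\omega|^2}\,d\omega .
\]

\begin{definition}
A spectral class is a nonempty set $\X$ of processes with $\|x\|\le1$ such that $x\in\X$ and $|\F x'|=|\F x|$ a.e. imply $x'\in\X$. For a noise level $\delta\in(0,1/2]$, we set $\X_\delta=\{x+\nu:\ x\in\X,\ \|\nu\|\le\delta\}$ and $\ell_\delta=\log(4/\delta)$.
\end{definition}
Both $\X$ and $\X_\delta$ are invariant under time shifts.

\begin{definition}
For $\lambda\in\C^+$, let $k_\lambda(t)=e^{\lambda t}\Ind_{\{t\le0\}}$. Let $\K$ be the set of nonempty finite sums $k(t)=\sum_jp_j(t)k_{\lambda_j}(t)$ with distinct $\lambda_j\in\C^+$ and nonzero polynomials $p_j$. We call the $\lambda_j$ the poles of $k$, and we set $\deg k=\max_j\deg p_j$.
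\end{definition}
This set contains all nonzero kernels considered in Dokuchaev (2008).

\begin{definition}
A predictor is a Borel function $P:L_2(-\infty,0)\to\C$. Its output is $(Px)(t)=P\bigl(x(t+\cdot)|_{(-\infty,0)}\bigr)$. For a spectral class $\X$ and a bounded transfer function $K$, the minimax error is
\[
R_\delta(K)=\inf_P\ \sup_{x\in\X_\delta}\|y-Px\|_{L_2(\R)},\qquad y=\F^{-1}(KX).
\]
If $K=\F k$ with $k\in L_1(\R)$, we write $R_\delta(k)$. We say that $\X$ is robustly predictable if $R_\delta(k)\to0$ as $\delta\to0$ for every $k\in L_1(\R)$.
\end{definition}
For $k\in\K$, the target is $y(t)=\int_t^\infty k(t-s)x(s)ds$. The predictor may depend on $\X$, $K$ and $\delta$, but not on $x$. If $y$ is computed from the process without the noise, then $R_\delta(K)$ changes by at most $\delta\|K\|_\infty$.

Finally, let
\[
\sigma_\delta(x,x';\lambda)=\exp\int\log\bigl(|X|+|X'|+\delta\bigr)dm_\lambda,\qquad
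\sigma_\delta(\lambda)=\sup_{x,x'\in\X}\sigma_\delta(x,x';\lambda).
\]

\section{The main result}
\subsection{The criterion and the minimax error}
\begin{theorem}\label{T1}
For a spectral class $\X$, the following are equivalent.
\begin{itemize}
\item[(i)] The class $\X$ is robustly predictable.
\item[(ii)] There is $k\in\K$ such that $R_\delta(k)\to0$ as $\delta\to0$.
\item[(iii)] $\displaystyle \sup_{x,x'\in\X}\int_{-\infty}^\infty\frac{\log(|X(i\omega)|+|X'(i\omega)|+\delta)}{1+\omega^2}\,d\omega\to-\infty$ as $\delta\to0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T2}
Let $k\in\K$ have the poles $\lambda_j$. There are $c,C>0$, depending only on $k$, such that for every spectral class and every $\delta\in(0,1/2]$,
\[
c\,\max_j\sigma_\delta(\lambda_j)\le R_\delta(k)\le C\,\ell_\delta^{\,3+\deg k}\max_j\sigma_\delta(\lambda_j).
\]
\end{theorem}

\subsection{Prediction outside a short set of times}
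For exponential kernels, the logarithmic factor disappears if a short set of times is discarded. Moreover, the worst pair can then be replaced by an average over pairs. Let $L=\lceil\ell_\delta\rceil$, and let
\[
\sigma^*_\delta(\lambda)=\sup_{x_1,\dots,x_L\in\X}\Bigl(\prod_{j<l}\sigma_\delta(x_j,x_l;\lambda)\Bigr)^{\frac{2}{L(L-1)}}\le\sigma_\delta(\lambda).
\]

\begin{theorem}\label{T3}
Let $k=k_\lambda$. For every spectral class and every $\delta\in(0,1/2]$, there is a predictor $P$ with the following property. For each $x\in\X_\delta$ there is a Borel set $E\subset\R$ of Lebesgue measure at most $C\ell_\delta^6$ such that
\[
\|y-Px\|_{L_2(\R\setminus E)}\le C\sigma^*_\delta(\lambda).
\]
Here $C$ depends only on $\lambda$.
\end{theorem}

\subsection{Sequences}
For $x\in\ell_2(\Z)$, let $X(z)=\sum_tx(t)z^t$, $|z|=1$, and replace $m_\lambda$ by the normalized arc length. Let the target be $y(t)=x(t)$, to be predicted from the values $x(s)$, $s<t$. The definitions of spectral classes, $R_\delta$, $\sigma_\delta$ and $\sigma_\delta^*$ are otherwise the same.

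\begin{theorem}\label{T4}
For every spectral class of sequences, $\sigma_\delta/2\le R_\delta\le C\ell_\delta^3\sigma_\delta$, and $R_\delta\to0$ if and only if $\sigma_\delta\to0$. Theorem \ref{T3} holds with the counting measure on $\Z$. The constants are absolute.
\end{theorem}

\section{On models with unknown gaps and ideal filters}
Let $\cS$ be any nonempty family of measurable subsets of $\R$. Let $\X(\cS)$ consist of all processes such that $\|x\|\le1$ and $X(i\omega)=0$ a.e. on some $S\in\cS$. Set
\[
\kappa(\lambda)=\inf_{S,S'\in\cS}m_\lambda(S\cap S').
\]

\begin{corollary}\label{C1}
\begin{itemize}
\item[(i)] The class $\X(\cS)$ is robustly predictable if and only if $\kappa(1)>0$. For $k\in\K$ and $\kappa=\min_j\kappa(\lambda_j)$, we have $c\delta^\kappa\le R_\delta(k)\le C\ell_\delta^{\,3+\deg k}\delta^\kappa$.
\item[(ii)] Let $k=k_\lambda$, $\gamma\in(0,1]$, and $\cS=\{S:m_\lambda(S)\ge\gamma\}$. Then $\X(\cS)$ is robustly predictable if and only if $\gamma>1/2$. In this case, $c\delta^{2\gamma-1}\le R_\delta(k)\le C\delta^{2\gamma-1}$.
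\item[(iii)] For the kernel and the family in (ii), and for every $\gamma\in(0,1]$, the predictor from Theorem \ref{T3} has error at most $C\delta^{\gamma^2}$ outside $E$.
\end{itemize}
The constants depend only on $k$.
\end{corollary}

Nonlinear predictors are necessary here. If $\gamma<1$, then the class in (ii) contains every process of unit energy whose spectrum lies in a sufficiently short interval. A causal filter $\widehat K\in H^\infty(\C^+)$ therefore has worst-case error at least $\|K-\widehat K\|_\infty$, even without noise. This norm is at least $1/(2\Re\lambda)$, as one sees by evaluating $(K-\widehat K)(\lambda-z)/(\bar\lambda+z)$ at $z=\lambda$.

Dokuchaev (2008) observed that a causal ideal low-pass filter would make prediction possible. The next statement describes the classes on which such a filter can be realized approximately, provided that the energy does not concentrate at the cutoff.

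\begin{corollary}\label{C2}
Let $\X$ be a spectral class, $\Omega>0$, and $\chi=\Ind_{\{|\omega|\le\Omega\}}$. If $R_\delta(\chi)\to0$ as $\delta\to0$, then condition (iii) of Theorem \ref{T1} holds. The converse is true if
\begin{equation}\label{cut}
\sup_{x\in\X}\int_{||\omega|-\Omega|<\eta}|X(i\omega)|^2d\omega\to0\quad\hbox{as }\eta\to0.
\end{equation}
\end{corollary}

\section{Proofs}
Several ideas of the construction come from other subjects. The use of the powers of the data, with weights that depend on the frequency, is modelled on list decoding of Reed--Solomon codes (Guruswami and Sudan (1999), Koetter and Vardy (2003)). The exponent $\gamma^2$ corresponds to the Johnson bound in that theory. The threshold $1/2$ has the same origin as the doubling of the sampling rate for unknown spectra in Mishali and Eldar (2009). The weights are selected by the extremal argument of Fekete (1923), and several forecasts are combined by exponential weighting, as is usual in online learning.

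For $2\times2$ matrices and discrete time, our predictor is recursive least squares of infinite order. In this case inequality (\ref{key}) below corresponds to a known energy recursion (Cioffi and Kailath (1984)), and to the Plancherel identity for the $SU(2)$ nonlinear Fourier transform (see Alexis {\it et al} (2024), and Alexis {\it et al} (2026) for a block version). This case suffices for Corollary \ref{C1}(ii). For general classes we use matrices of growing size and all their exterior powers.

\subsection{Reduction to the disc}
Let $m$ be the normalized arc length on the unit circle, and let
\[
\la f\ra=\int f\,dm,\qquad G(f)=\exp\int\log|f|\,dm,\qquad J(f,g)=\int\log\max(|f|,|g|)\,dm.
\]
We use the following facts about the Smirnov class $N^+$ of the disc (Duren (1970)). It is an algebra whose invertible elements are the outer functions. Also, $N^+\cap L_p(m)=H^p$ for $p=2,\infty$, and $\|\phi(0)\|\le G(\|\phi\|)$ for every vector $\phi$ with entries in $N^+$. We denote by $f_-$ the projection of $f\in L_2(m)$ on the orthogonal complement of $H^2$.

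Fix $\lambda\in\C^+$, and let $a=\Re\lambda$. Identify $\C^+$ with the disc by a conformal map that sends $\lambda$ to $0$. Then $m_\lambda$ becomes $m$. The map
\[
x\mapsto f_x=(2a)^{-1/2}(\bar\lambda+i\omega)X(i\omega)
\]
is unitary from $L_2(\R)$ onto $L_2(m)$. By the Paley--Wiener theorem, it takes $L_2(0,\infty)$ onto $H^2$. Hence a predictor is the same thing as a Borel function of $(f_x)_-$. Since $\F k_\lambda=1/(\lambda-i\omega)$, the target for $k=k_\lambda$ satisfies
\[
\sqrt{2a}\,y(0)=\la f_x\ra .
\]
The shift $x\mapsto x(\cdot+1/a)$ becomes $f\mapsto\bar\Theta f$, where $\Theta$ is the inner function that corresponds to $e^{-z/a}$. The number $\rho=\Theta(0)$ satisfies $|\rho|=1/e$. For sequences we take $f_x=X$, $\Theta(z)=z$ and $\rho=0$. Lemmas \ref{L2} and \ref{L3} use only that $\Theta$ is inner and $|\rho|\le1/e$.

Let $\Y_\delta=\{f_x:x\in\X_\delta\}$ and $s_\delta(f,f')=G(|f|+|f'|+\delta)$. We have $|f_x|=g|X|$, where $g=|\lambda-i\omega|/\sqrt{2a}$. Therefore
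\begin{equation}\label{comp}
C_\lambda^{-1}\sigma_\delta(x,x';\lambda)\le s_\delta(f_x,f_{x'})\le C_\lambda\sigma_\delta(x,x';\lambda),\qquad C_\lambda=\exp\int|\log g|\,dm_\lambda.
\end{equation}
If $\nu,\nu'$ have norms at most $\delta$ in $L_2(m)$, then Jensen's inequality gives
\begin{equation}\label{noise}
s_\delta(f+\nu,f'+\nu')\le s_\delta(f,f')\,G\bigl(1+(|\nu|+|\nu'|)/\delta\bigr)\le3s_\delta(f,f').
\end{equation}
All constants that depend on $\lambda$ in the upper bounds below are locally bounded in $\lambda$.

\subsection{The predictor}
We need the factorization theorem of Wiener and Masani (1957): if $W$ is an integrable positive definite matrix function on the circle and $\log\det W$ is integrable, then $W=F^*F$ a.e., where $F$ has entries in $H^2$ and $\det F$ is outer.

\begin{lemma}\label{L1}
Let $M$ be a measurable invertible matrix function such that $\log\|M\|$ and $\log\|M^{-1}\|$ are integrable. There is a matrix function $O$ such that $O$ and $O^{-1}$ have entries in $N^+$, $O^*O=M^*M$ a.e., and $T=O(0)$ is lower triangular with positive diagonal. For any such $O$, we have $\det T=G(\det M)$ and
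\begin{equation}\label{var}
\|T\xi\|=\inf\bigl\{G(\|M\phi\|):\ \phi\hbox{ is a vector polynomial},\ \phi(0)=\xi\bigr\}.
\end{equation}
In particular, $T$ is determined by $M$.
\end{lemma}

{\it Proof.} Let $w$ be a scalar outer function with $|w|=1/\|M\|$. Factor $|w|^2M^*M=F^*F$. We obtain $O$ by multiplying $F/w$ on the left by a suitable constant unitary matrix. The formula for $\det T$ holds because $\det O$ is outer.

If $\phi(0)=\xi$, then $\|T\xi\|\le G(\|O\phi\|)=G(\|M\phi\|)$. For the opposite inequality, note that $wO$ is bounded and has an outer determinant. By Cramer's rule and Beurling's theorem, the products of $wO$ with vector polynomials are dense in the vector space $H^2$. Choose polynomials $\phi_n$ such that $wO\phi_n\to w(0)T\xi$ in $H^2$. Then $\phi_n(0)\to\xi$, so after adding constants that tend to zero we may assume that $\phi_n(0)=\xi$. By Jensen's inequality,
\[
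G(\|M\phi_n\|)\le\|wO\phi_n\|_{L_2(m)}/|w(0)|\to\|T\xi\|.
\]
This proves (\ref{var}). Finally, $T$ is the triangular Cholesky factor of $T^*T$, which is unique. $\Box$

\medskip
Let $L\ge1$, and let $c_1,\dots,c_L$ be positive functions with integrable logarithms. They will be chosen later. Let $c_{(1)}\le\dots\le c_{(L)}$ be their rearrangement at each point of the circle, and set
\[
v_0=1,\qquad v_j=\frac1{c_{(1)}\cdots c_{(j)}},\qquad V={\rm diag}(v_0,\dots,v_L).
\]
Let $e_0,\dots,e_L$ be the standard basis of $\C^{L+1}$, and define $N$ by $Ne_j=e_{j+1}$ for $j<L$ and $Ne_L=0$. For $f\in L_2(m)$, let
\[
M_f=V\exp(LfN).
\]
The entries of $\exp(\pm LfN)$ are polynomials in $f$, so Lemma \ref{L1} applies. It gives $O_f$ and $T_f$. Let $d_0(f),\dots,d_L(f)$ be the diagonal entries of $T_f$, and let
\[
D_r=d_0\cdots d_{r-1}\quad(0\le r\le L+1),\qquad
\e_r(f)=\frac{(T_f)_{r,r-1}}{L\,d_r(f)}\quad(1\le r\le L),
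\]
where $D_0=1$. The next lemma shows that each $\e_r$ is the error of a predictor, and that this error forces the bounded quantity $D_r$ to grow.

\begin{lemma}\label{L2}
Let $f\in L_2(m)$ and $1\le r\le L$.
\begin{itemize}
\item[(i)] The numbers $d_j(f)$ and $\la f\ra-\e_r(f)$ are Borel functions of $f_-$.
\item[(ii)] For $f'=\bar\Theta f$,
\begin{equation}\label{key}
\frac{D_r(f')^2}{D_r(f)^2}\ge1+L^2\,\frac{d_r(f)^2}{d_{r-1}(f)^2}\,\bigl|\e_r(f)-\rho\,\e_r(f')\bigr|^2.
\end{equation}
\item[(iii)] Let $B(f)=L+\sum_j\bigl(J(f,c_j)-J(c_j,c_j)\bigr)$. Then
\begin{gather*}
0\le\log D_r(f)-\log G(v_0\cdots v_{r-1})\le rB(f),\\
\log D_{L+1}(f)=\sum_{j\le l}J(c_j,c_l)-(L+1)\sum_jJ(c_j,c_j).
\end{gather*}
\item[(iv)] The sequence $\e_r(\bar\Theta^nf)$, $n\in\Z$, is bounded.
\end{itemize}
\end{lemma}

{\it Proof.} Let us prove (i). Write $f=f_-+h$, where $h\in H^2$ and $h(0)=\la f\ra$. Then $M_f=M_{f_-}\exp(LhN)$, and we can take $O_f=O_{f_-}\exp(LhN)$. Hence $T_f=T_{f_-}\exp(L\la f\ra N)$, so that
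\[
d_j(f)=d_j(f_-),\qquad \e_r(f)=\e_r(f_-)+\la f\ra.
\]
For a fixed polynomial $\phi$, the function $f\mapsto G(\|M_f\phi\|)$ is upper semicontinuous on $L_2(m)$. Indeed, any convergent sequence has a subsequence that converges a.e. and has a majorant in $L_2(m)$, and Fatou's lemma applies to it. By (\ref{var}), the function $f\mapsto\|T_f\xi\|$ is upper semicontinuous too. By polarization and by continuity of the Cholesky factorization, $T_f$ is a Borel function of $f$.

Let us prove (ii). Set $\Lambda={\rm diag}(1,\Theta,\dots,\Theta^L)$. On the circle, $\Lambda$ is unitary, commutes with $V$, and satisfies $\Lambda^{-1}N\Lambda=\bar\Theta N$. Therefore $M_{f'}=\Lambda^{-1}M_f\Lambda$, and $O_f\Lambda O_{f'}^{-1}$ is unitary a.e. We pass to the $r$-th exterior power. The matrix
\[
\Lambda_r=\Theta^{-r(r-1)/2}\wedge^r\Lambda
\]
is diagonal, and its entries are \emph{nonnegative} powers of $\Theta$. Hence
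\[
U=(\wedge^rO_f)\,\Lambda_r\,(\wedge^rO_{f'})^{-1}
\]
has entries in $N^+$ and is unitary a.e. It follows that $U$ has entries in $H^\infty$ and that $\|U(0)\|\le1$.

Let ${\bf u}=e_0\wedge\dots\wedge e_{r-1}$ and ${\bf u}'=e_0\wedge\dots\wedge e_{r-2}\wedge e_r$; for $r=1$, these are $e_0$ and $e_1$. If $T$ is lower triangular, then the ${\bf u}$- and ${\bf u}'$-coordinates of $(\wedge^rT)\xi$ depend only on the same two coordinates of $\xi$. On these coordinates, $\wedge^rT_f$ and $\Lambda_r(0)$ act by the matrices
\[
D_r\begin{pmatrix}1&0\\0&d_r/d_{r-1}\end{pmatrix}\begin{pmatrix}1&0\\L\e_r&1\end{pmatrix}
\qquad\hbox{and}\qquad\begin{pmatrix}1&0\\0&\rho\end{pmatrix}
\]
respectively. Thus these two coordinates of $U(0){\bf u}$ are
\[
\frac{D_r(f)}{D_r(f')}\left(1,\ \ L\frac{d_r(f)}{d_{r-1}(f)}\bigl(\e_r(f)-\rho\,\e_r(f')\bigr)\right).
\]
This vector has norm at most $1$, which gives (\ref{key}).

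Let us prove (iii). Let $\phi=(\wedge^rO_f)^{-1}{\bf u}$, and let $\phi_{\bf u}\in N^+$ be its ${\bf u}$-coordinate. The vector $(\wedge^rM_f)\phi$ has norm $1$ a.e., and its ${\bf u}$-coordinate is $v_0\cdots v_{r-1}\phi_{\bf u}$. Hence
\[
1/D_r=\phi_{\bf u}(0)\le G(\phi_{\bf u})\le1/G(v_0\cdots v_{r-1}).
\]
For the upper bound, write $M_f=\exp(\widetilde N)V$, where $\widetilde N=LfVNV^{-1}$, so that $\widetilde Ne_{j-1}=(Lf/c_{(j)})e_j$. Let $\Pi=\prod_j\max(1,|f|/c_j)$. Then $\|\widetilde N^j\|\le L^j\Pi$ for all $j\ge0$, and so $\|\exp\widetilde N\|\le e^L\Pi$. Since $\log G(e^L\Pi)=B(f)$, we obtain
\[
D_r\le\|(\wedge^rT_f){\bf u}\|\le G\bigl(\|(\wedge^rM_f){\bf u}\|\bigr)\le G(v_0\cdots v_{r-1})\,e^{rB(f)}.
\]
The formula for $D_{L+1}=G(v_0\cdots v_L)$ follows from the identities
\[
\sum_j\log v_j=-\sum_j(L+1-j)\log c_{(j)},\qquad \sum_{j\le l}\log\max(c_j,c_l)=\sum_jj\log c_{(j)}.
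\]

To prove (iv), note that $Ld_r|\e_r|\le\|T_fe_{r-1}\|\le G(\|M_fe_{r-1}\|)$. The right-hand side depends only on $|f|$. By (iii), $d_r=D_{r+1}/D_r$ has a positive lower bound that also depends only on $|f|$. $\Box$

\medskip
We now combine the $L$ predictors into one. Set
\[
A(f)=\frac2L\sum_jJ(f,c_j)-\frac2{L(L+1)}\sum_{j\le l}J(c_j,c_l).
\]

\begin{lemma}\label{L3}
Let $L\ge2$. There are a Borel function $Q(f)$ that depends only on $f_-$, and a Borel set ${\cal E}\subset L_2(m)$, with the following property. For every $f\in L_2(m)$ and $f_n=\bar\Theta^nf$, there are at most $20L^4B(f)$ integers $n$ with $f_n\in{\cal E}$, and
\[
\sum_{n:\ f_n\notin{\cal E}}|\la f_n\ra-Q(f_n)|^2\le Ce^{2A(f)},
\]
where $C$ is an absolute constant.
\end{lemma}

{\it Proof.} {\it Step 1: definition of $Q$.} Let $b_r=r(L+1-r)\le L^2$. Define $\tau_1,\dots,\tau_L$ and $\tau$ by
\[
\log D_r=\frac{b_r\tau_r}2+\frac r{L+1}\log D_{L+1},\qquad\tau=\min_r\tau_r.
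\]
The first relation also holds for $r=0$ and $r=L+1$, where $b_r=0$. Taking its second difference and using $b_{r-1}+b_{r+1}=2b_r-2$, we get $\log(d_r/d_{r-1})\ge(b_r-1)\tau-b_r\tau_r$. Hence
\begin{equation}\label{slope}
\log(d_{r-1}/d_r)\le\tau+L^2(\tau_r-\tau).
\end{equation}
Since $b_1=L$, Lemma \ref{L2}(iii) gives $\tau\le\tau_1\le A(f)+2$. Let $q=L^3$, and let
\[
w_r=\frac{e^{-q\tau_r}}{\sum_le^{-q\tau_l}},\qquad\Phi=\Bigl(\sum_le^{-q\tau_l}\Bigr)^{-2/q},\qquad I=\{r:\ \tau_r\le\tau+L^{-2}\}.
\]
Since $L^{2/q}\le2$, we have
\begin{equation}\label{Phi}
\tfrac12e^{2\tau}\le\Phi\le e^{2\tau}\le e^{2A(f)+4},\qquad\frac{\partial\Phi}{\partial\tau_r}=2\Phi w_r.
\end{equation}
Also, $\sum_{r\in I}w_r\ge1-Le^{-L}\ge1/2$. Define
\[
Q(f)=\frac{\sum_{r\in I}w_r\,(\la f\ra-\e_r(f))}{\sum_{r\in I}w_r}.
\]
By Lemma \ref{L2}(i), this is a Borel function of $f_-$. By convexity,
\begin{equation}\label{conv}
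|\la f\ra-Q(f)|^2\le2\sum_{r\in I}w_r|\e_r(f)|^2.
\end{equation}

{\it Step 2: the exceptional set.} We write $\tau_r(n)$, $\Phi(n)$, etc. for the values at $f_n$, and $\Delta$ for the forward difference in $n$. The numbers $A(f_n)$, $B(f_n)$ and $D_{L+1}(f_n)$ do not depend on $n$. By (\ref{key}), each $\tau_r(n)$ is nondecreasing, and hence so is $\Phi(n)$. By Lemma \ref{L2}(iii), the total increase of $\tau_r$ is at most $2rB(f)/b_r\le2B(f)$. Thus the numbers $u_n=\max_r\Delta\tau_r(n)$ satisfy $\sum_nu_n\le2LB(f)$.

Call $n$ regular if
\[
u_n+\dots+u_{n+j}\le\frac{j+1}{10q}\qquad\hbox{for all }j\ge0.
\]
This is a Borel condition on $f_n$, and we let ${\cal E}$ be the set where it fails. Each irregular $n$ is the left end of a block of consecutive integers whose cardinality is less than $10q$ times the sum of $u$ over the block. Any finite set of irregular integers can be covered by disjoint blocks of this kind, selected from left to right. Hence the number of irregular integers is at most $10q\sum_nu_n\le20L^4B(f)$.

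{\it Step 3: summation over regular $n$.} Let $n$ be regular, let $j\ge0$, and set $s=(j+1)/(10q)$. Between the times $n$ and $n+j+1$, each $\tau_r$ increases by at most $s$. Therefore, on the segment joining the vectors $(\tau_r(n+j))_r$ and $(\tau_r(n+j+1))_r$, we have $\Phi\ge\Phi(n)$ and $w_r\ge e^{-qs}w_r(n)$. By (\ref{Phi}),
\begin{equation}\label{inc}
\Delta\Phi(n+j)\ge2\Phi(n)e^{-qs}\sum_rw_r(n)\,\Delta\tau_r(n+j).
\end{equation}
Let $\beta_r(n)=\e_r(n)-\rho\,\e_r(n+1)$. Inequality (\ref{key}) states that
\[
|\beta_r|^2\le L^{-2}(d_{r-1}/d_r)^2\bigl(e^{b_r\Delta\tau_r}-1\bigr).
\]
Let $r\in I(n)$. At time $n+j$, the right-hand side of (\ref{slope}) is at most $\tau(n)+s+1+L^2s$. Using $e^u-1\le ue^u$, (\ref{Phi}), and $2+3L^2\le2q$, we obtain
\[
|\beta_r(n+j)|^2\le e^{2\tau(n)+2+(2+3L^2)s}\,\Delta\tau_r(n+j)\le2e^2\Phi(n)e^{2qs}\,\Delta\tau_r(n+j).
\]
Together with (\ref{inc}), this gives
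\begin{equation}\label{beta}
\sum_{r\in I(n)}w_r(n)|\beta_r(n+j)|^2\le e^{2+0.3(j+1)}\,\Delta\Phi(n+j).
\end{equation}
By Lemma \ref{L2}(iv), $\e_r(n)=\sum_{j\ge0}\rho^j\beta_r(n+j)$. Since $|\rho|\le1/e$, the Cauchy--Schwarz inequality gives $|\e_r(n)|^2\le2\sum_je^{-j}|\beta_r(n+j)|^2$. By (\ref{conv}) and (\ref{beta}),
\[
|\la f_n\ra-Q(f_n)|^2\le4e^{2.3}\sum_{j\ge0}e^{-0.7j}\,\Delta\Phi(n+j).
\]
It remains to sum over regular $n$ and to use $\sum_n\Delta\Phi(n)\le e^{2A(f)+4}$. $\Box$

\subsection{Proofs of the theorems}
{\it Proof of Theorem \ref{T3}.} Let $L=\lceil\ell_\delta\rceil\ge3$, and let ${\cal C}=\{\max(|f|,\delta):f\in\Y_\delta\}$. By Jensen's inequality,
\begin{equation}\label{range}
\log\delta\le J(c,c')\le\log4,\qquad c,c'\in{\cal C}.
\end{equation}
Choose $c_1,\dots,c_L\in{\cal C}$, with repetitions allowed, so that $\sum_{j<l}J(c_j,c_l)$ is within $1$ of its supremum. Let $\bar J$ be the mean of the terms of this sum. By (\ref{comp}) and (\ref{noise}), $e^{\bar J}\le3C_\lambda\sigma^*_\delta(\lambda)$.

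Let $f\in\Y_\delta$ and $c=\max(|f|,\delta)$, so that $J(f,c_j)=J(c,c_j)$. Replacing $c_l$ by $c$ increases the sum by at most $1$. Thus
\[
\sum_{j\ne l}J(f,c_j)\le\sum_{j\ne l}J(c_l,c_j)+1.
\]
Summation over $l$ gives $L^{-1}\sum_jJ(f,c_j)\le\bar J+1/(L-1)$. Further, by (\ref{range}),
\[
\frac2{L(L+1)}\sum_{j\le l}J(c_j,c_l)\ge\frac{(L-1)\bar J+2\log\delta}{L+1}\ge\bar J-\frac{2\ell_\delta}{L+1}\ge\bar J-2.
\]
Hence $A(f)\le\bar J+3$. By (\ref{range}), we also have $B(f)\le L+L\ell_\delta\le2L^2$.

Let $P=(2a)^{-1/2}Q$, where $Q$ is given by Lemma \ref{L3}. For $x\in\X_\delta$, let $E=\{t:f_{x(t+\cdot)}\in{\cal E}\}$. All shifts of $x$ belong to $\X_\delta$. By Lemma \ref{L3}, every progression $t+a^{-1}\Z$ contains at most $40L^6$ points of $E$, and the sum of $|y-Px|^2$ over its other points is at most $C\sigma^*_\delta(\lambda)^2$. Integration over $t\in[0,1/a)$ completes the proof. $\Box$

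\medskip
On the set $E$ we will use a bound for a single instant. It follows from the usual argument of optimal recovery and McShane's extension formula.

\begin{lemma}\label{L4}
Let $k=k_\lambda$. There is a predictor $P_0$ such that $|y(t)-(P_0x)(t)|\le C\sigma_\delta(\lambda)$ for all $x\in\X_\delta$ and all $t$, where $C$ depends only on $\lambda$.
\end{lemma}

{\it Proof.} Let $s=3C_\lambda\sigma_\delta(\lambda)$. For $f,f'\in\Y_\delta$, let $w=|f-f'|+\delta$. By (\ref{comp}) and (\ref{noise}), $G(w)\le s$. Let $H$ be the outer function with $|H|=G(w)/w$ and $H(0)=1$. Then $|H(f-f')|\le s$, $|H|\le s/\delta$, and
\[
\la H(f-f')\ra=\la f\ra-\la f'\ra+\la H(f_--f'_-)\ra.
\]
Hence $|\la f\ra-\la f'\ra|\le s+(s/\delta)\|f_--f'_-\|$. It follows that
\[
\inf_{f'\in\Y_\delta}\bigl(\Re\la f'\ra+(s/\delta)\|f_--f'_-\|\bigr)
\]
is a Lipschitz function of $f_-$ that differs from $\Re\la f\ra$ by at most $s$ when $f\in\Y_\delta$. The imaginary part is treated in the same way. $\Box$

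\medskip
Let $0<\delta'\le\delta\le1/2$. Take $P$ from Theorem \ref{T3} at the level $\delta$, and $P_0$ from Lemma \ref{L4} at the level $\delta'$. Define a new predictor by projecting the value of $P$ on the closed disc with center $P_0$ and radius $C\sigma_{\delta'}(\lambda)$. For $x\in\X_{\delta'}$, this disc contains $y(t)$. So the new error is at most $|y-Px|$, and it is also at most the diameter of the disc. Using the first bound outside $E$ and the second on $E$, we obtain
\begin{equation}\label{two}
R_{\delta'}(k_\lambda)\le C\sigma_\delta(\lambda)+C\ell_\delta^3\,\sigma_{\delta'}(\lambda).
\end{equation}

The lower bounds come from the next lemma.

\begin{lemma}\label{L5}
For $x,x'\in\X$, there is $h\in H^2(\C^+)$ such that $\|\F^{-1}h\|\le3$,
\[
|h(\lambda)|\ge\frac{\sigma_\delta(x,x';\lambda)}{|1+\lambda|},\qquad\hbox{and}\qquad\|\F^{-1}(Kh)\|_{L_2(-\infty,0)}\le2R_\delta(K)
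\]
for all $\lambda\in\C^+$ and all bounded $K$.
\end{lemma}

{\it Proof.} Let $h$ be the outer function in $\C^+$ with $|h|=|X|+|X'|+\delta/|1+i\omega|$. The bound on its norm is clear. The bound on $h(\lambda)$ holds because $|(1+i\omega)h|\ge|X|+|X'|+\delta$. The functions
\[
X_1=\frac h{|h|}\Bigl(|X|+\frac\delta{|1+i\omega|}\Bigr),\qquad X_2=-\frac h{|h|}|X'|
\]
are the transforms of some $x_1,x_2\in\X_\delta$. Since $X_1-X_2=h$, these processes coincide on $(-\infty,0)$. Every predictor gives the same output for them at the times $t\le0$, while their targets differ by $\F^{-1}(Kh)$. $\Box$

\medskip
{\it Proof of Theorem \ref{T2}.} Let $h$ be as in Lemma \ref{L5}, and let $K=\F k$. For $t<0$,
\[
\F^{-1}(Kh)(t)=\sum_je^{\lambda_jt}\int_0^\infty p_j(t-s)e^{-\lambda_js}(\F^{-1}h)(s)\,ds.
\]
This exponential polynomial belongs to a finite dimensional space determined by $k$. Its coefficient at $t^{\deg p_j}e^{\lambda_jt}$ is $h(\lambda_j)$ times the leading coefficient of $p_j$. Hence its norm in $L_2(-\infty,0)$ is at least $c\max_j|h(\lambda_j)|$. Taking the supremum over $x,x'$ gives the lower bound.

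For the upper bound, note that $R_\delta$ is a seminorm on $L_1(\R)$, and that
\begin{equation}\label{triv}
R_\delta(k)\le2\|k\|_{L_1}.
\end{equation}
So it suffices to treat $k=t^nk_\lambda$. For $n=0$, use (\ref{two}) with $\delta'=\delta$. For $n\ge1$, let $\eta=a/\ell_\delta\le a/2$, $p=\lceil2\ell_\delta\rceil+n$, and $\zeta=e^{2\pi i/p}$. Taylor's expansion gives
\[
\frac1p\sum_{l=1}^p(\eta\zeta^l)^{-n}k_{\lambda+\eta\zeta^l}=\sum_{j\ge0}\eta^{jp}\frac{t^{n+jp}}{(n+jp)!}\,k_\lambda .
\]
Since $\|t^jk_\lambda/j!\|_{L_1}=a^{-j-1}$, the right-hand side differs from $t^nk_\lambda/n!$ in $L_1$ by at most $C2^{-p}\le C\delta\le C\sigma_\delta(\lambda)$. By (\ref{two}) and (\ref{triv}),
\[
R_\delta(t^nk_\lambda)\le C\ell_\delta^{\,n+3}\sup_{|\mu-\lambda|\le\eta}\sigma_\delta(\mu).
\]
If $|\mu-\lambda|\le\eta$, then $|dm_\mu/dm_\lambda-1|\le C/\ell_\delta$ by Harnack's inequality. In addition, $\int|\log(|X|+|X'|+\delta)|\,dm_\lambda\le C\ell_\delta$ for $x,x'\in\X$. Hence $\sigma_\delta(\mu)\le C\sigma_\delta(\lambda)$, and the upper bound follows. $\Box$

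\medskip
{\it Proof of Theorem \ref{T1}.} For each $\lambda$, the integrals $\int\log^+(|X|+|X'|+\delta)\,dm_\lambda$ are uniformly bounded, and $dm_\lambda/dm_1$ is bounded above and away from zero. Hence the condition $\sigma_\delta(\lambda)\to0$ does not depend on $\lambda$, and it is equivalent to (iii). Clearly, (i) implies (ii). By the lower bound in Theorem \ref{T2}, (ii) implies (iii).

Assume (iii). In (\ref{two}), let first $\delta'\to0$ and then $\delta\to0$. We obtain $\lim_{\delta'\to0}R_{\delta'}(k_\lambda)=0$ for all $\lambda$. By (\ref{triv}), the kernels $k$ with $R_\delta(k)\to0$ form a closed subspace of $L_1(\R)$. It contains all $k_\lambda$, whose span is dense in $L_1(-\infty,0)$ by the uniqueness theorem for the Laplace transform. It also contains $L_1(0,\infty)\cap L_2(0,\infty)$, since convolution with such a kernel is itself a predictor. So it is all of $L_1(\R)$, and (i) holds. $\Box$

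\medskip
{\it Proof of Theorem \ref{T4}.} The proofs of Theorem \ref{T3}, Lemma \ref{L4} and (\ref{two}) apply with $f_x=X$, $\Theta(z)=z$, $y(0)=\la X\ra$ and $C_\lambda=1$; no integration over $t$ is needed. As before, (\ref{two}) gives the upper bound and shows that $\sigma_\delta\to0$ implies $R_\delta\to0$. For the lower bound, split the outer function $h$ with $|h|=|X|+|X'|+\delta$ as in Lemma \ref{L5}. This gives two sequences from $\X_\delta$ that coincide for $t<0$ and differ by $h(0)$ at $t=0$. $\Box$

\subsection{Proofs of the corollaries}
{\it Proof of Corollary \ref{C1}.} Let $f,f'$ belong to the unit ball of $L_2(m)$ and vanish on $S,S'$ respectively. Then
\begin{equation}\label{gap}
s_\delta(f,f')\le\delta^{m(S\cap S')}G(1+|f|+|f'|)\le3\delta^{m(S\cap S')}.
\end{equation}
If $f,f'$ are the indicators of the complements of $S,S'$, then $s_\delta(f,f')\ge\delta^{m(S\cap S')}$. By (\ref{comp}), $\sigma_\delta(\lambda)$ is comparable with $\delta^{\kappa(\lambda)}$. Now (i) follows from Theorems \ref{T1} and \ref{T2}.

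In (ii), $\kappa(\lambda)=\max(2\gamma-1,0)$, so we only have to remove the logarithm from the upper bound. Apply Lemma \ref{L2} with $L=1$ and $c_1=\delta$, and use the predictor $\la f\ra-\e_1(f)$. Here $d_0d_1=1/\delta$ and $d_0\le G(\|M_fe_0\|)\le G(1+|f|/\delta)$. Write $d_0(n)$ and $\e_1(n)$ for the values at $\bar\Theta^nf$. By (\ref{key}),
\[
|\e_1(n)-\rho\,\e_1(n+1)|^2\le\delta^2d_0(n)^2\bigl(d_0(n+1)^2-d_0(n)^2\bigr)\le\frac{\delta^2}2\bigl(d_0(n+1)^4-d_0(n)^4\bigr).
\]
The right-hand side telescopes. Using Lemma \ref{L2}(iv) and $|\rho|\le1/e$, we get
\[
\Bigl(\sum_n|\e_1(n)|^2\Bigr)^{1/2}\le2\delta^{-1}G(|f|+\delta)^2.
\]
By (\ref{noise}) and (\ref{gap}), $G(|f|+\delta)\le9\delta^\gamma$ for $f\in\Y_\delta$. Integrating over the progressions, as in the proof of Theorem \ref{T3}, we obtain (ii).

To prove (iii), take any $x_1,\dots,x_L\in\X(\cS)$, where $L=\lceil\ell_\delta\rceil$. Choose sets $S_j$ with $m(S_j)=\gamma$ on which their transforms vanish. Then
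\[
\sum_{j\ne l}m(S_j\cap S_l)=\int\Bigl(\sum_j\Ind_{S_j}\Bigr)^2dm-L\gamma\ge L^2\gamma^2-L\gamma.
\]
So the mean of $m(S_j\cap S_l)$ over $j<l$ is at least $\gamma^2-1/(L-1)$. Since $\delta^{-1/(L-1)}\le e$, it follows from (\ref{comp}) and (\ref{gap}) that $\sigma_\delta^*(\lambda)\le C\delta^{\gamma^2}$. $\Box$

\medskip
{\it Proof of Corollary \ref{C2}.} Suppose that $R_\delta(\chi)\to0$ and that condition (iii) of Theorem \ref{T1} fails. Since $\sigma_\delta(1)$ is monotone in $\delta$, it is then bounded away from zero. Lemma \ref{L5} gives a bounded sequence $h_n\in H^2(\C^+)$ such that $|h_n(1)|\ge c>0$ and $\|\F^{-1}(\chi h_n)\|_{L_2(-\infty,0)}\to0$. A weak limit point $h$ satisfies $h\ne0$ and $\chi h\in H^2(\C^+)$. Both $\chi h$ and $h-\chi h$ belong to $H^2(\C^+)$ and vanish on sets of positive measure. Hence both are zero, which is a contradiction.

Conversely, assume (iii) and (\ref{cut}). Let $\chi_\eta$ be a smooth function with values in $[0,1]$ that coincides with $\chi$ for $||\omega|-\Omega|\ge\eta$. It is the transform of an integrable kernel, so $R_\delta(\chi_\eta)\to0$ by Theorem \ref{T1}. Further,
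\[
R_\delta(\chi)\le R_\delta(\chi_\eta)+\delta+\sup_{x\in\X}\|\F^{-1}((\chi-\chi_\eta)X)\|.
\]
It remains to let $\delta\to0$ and then $\eta\to0$. $\Box$

\begin{remark}
The upper bounds apply to any set of processes with $\|x\|\le1$, including sets of real processes. Indeed, such a set can be enlarged to a spectral class without changing $\sigma_\delta$ or $\sigma_\delta^*$. The freedom to change the phase of $X$ is needed only for the lower bounds.
\end{remark}

\begin{remark}
The predictors use the whole past, and we make no claim about the cost of computing them. We do not know whether the factor $\ell_\delta^3$ in Theorems \ref{T2} and \ref{T4} can be removed for all classes, or whether the exponent $\gamma^2$ in Corollary \ref{C1}(iii) is optimal. By Corollary \ref{C1}(i), the exceptional set there cannot be omitted when $\gamma\le1/2$.
\end{remark}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
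\item Alexis, M., Becker, L., Oliveira e Silva, D., and Thiele, C. (2026). An $SU(2n)$-valued nonlinear Fourier transform. arXiv:2601.03987.
\item Alexis, M., Lin, L., Mnatsakanyan, G., Thiele, C., and Wang, J. (2024). Infinite quantum signal processing for arbitrary Szeg\H o functions. arXiv:2407.05634.
\item Bingham, N.H. (2012). Szeg\H o's theorem and its probabilistic descendants. {\it Probability Surveys} {\bf 9}, 287--324.
\item Cioffi, J.M., and Kailath, T. (1984). Fast, recursive-least-squares transversal filters for adaptive filtering. {\it IEEE Trans. Acoust. Speech Signal Process.} {\bf 32}, 304--337.
\item Dokuchaev, N. (2008). The predictability of band-limited, high-frequency, and mixed processes in the presence of ideal low-pass filters. {\it J. Phys. A} {\bf 41}, 382002. arXiv:0708.0347.
\item Dokuchaev, N. (2012). On predictors for band-limited and high-frequency time series. {\it Signal Processing} {\bf 92}, 2571--2575.
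\item Dokuchaev, N. (2017). Pathwise continuous time spectrum degeneracy at a single point and weak predictability. arXiv:1705.02746, revision of March 2018.
\item Dokuchaev, N. (2023). Near-ideal predictors and causal filters for discrete time signals. arXiv:2302.14255.
\item Dokuchaev, N. (2024). On predictors and filters for non-decaying unbounded continuous time signals. arXiv:2405.05566.
\item Duren, P. (1970). {\it Theory of $H^p$ Spaces.} Academic Press, New York.
\item Fekete, M. (1923). \"Uber die Verteilung der Wurzeln bei gewissen algebraischen Gleichungen mit ganzzahligen Koeffizienten. {\it Math. Z.} {\bf 17}, 228--249.
\item Franke, J. (1985). Minimax-robust prediction of discrete time series. {\it Z. Wahrsch. Verw. Gebiete} {\bf 68}, 337--364.
\item Guruswami, V., and Sudan, M. (1999). Improved decoding of Reed--Solomon and algebraic-geometry codes. {\it IEEE Trans. Inform. Theory} {\bf 45}, 1757--1767.
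\item Hosoya, Y. (1978). Robust linear extrapolations of second-order stationary processes. {\it Ann. Probab.} {\bf 6}, 574--584.
\item Ibragimov, I.A., and Rozanov, Yu.A. (1978). {\it Gaussian Random Processes.} Springer, New York.
\item Koetter, R., and Vardy, A. (2003). Algebraic soft-decision decoding of Reed--Solomon codes. {\it IEEE Trans. Inform. Theory} {\bf 49}, 2809--2825.
\item Marsden, A., and Hazan, E. (2026). The power of second order methods for sequence preconditioning. arXiv:2605.08390.
\item Micchelli, C.A., and Rivlin, T.J. (1977). A survey of optimal recovery. In: {\it Optimal Estimation in Approximation Theory}, Plenum, New York, 1--54.
\item Mishali, M., and Eldar, Y.C. (2009). Blind multiband signal reconstruction: compressed sensing for analog signals. {\it IEEE Trans. Signal Process.} {\bf 57}, 993--1009.
\item Vovk, V. (2001). Competitive on-line statistics. {\it Internat. Statist. Rev.} {\bf 69}, 213--248.
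\item Wiener, N., and Masani, P. (1957). The prediction theory of multivariate stochastic processes, I. {\it Acta Math.} {\bf 98}, 111--150.
\end{list}

\end{document}
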